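# Dilation Matrices that Admit Greedy Wavelet Bases in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<p<\infty$, $p\ne2$, and let $M$ be a real $d\times d$ matrix with $|\det M|>1$. We prove that there is a finitely generated pair of dual wavelet frames with dilation $M$, whose expansions converge unconditionally in $L^p(\mathbb R^d)$, if and only if $M$ is expansive. For bases there is a second obstruction. For almost every $M$, the space $L^p(\mathbb R^d)$ has an unconditional (equivalently, greedy) biorthogonal wavelet basis if and only if all eigenvalues of $M$ are real and of modulus greater than $1$. No smoothness or pointwise decay of the wavelets is assumed. The proof combines Fefferman's Kakeya counterexample with a flatness theorem for compact families of idempotent Fourier multipliers that are invariant under magnification.

## 1. Introduction

Wavelet bases owe much of their role in non-linear approximation to one property. In $L^p(\mathbb R^d)$, $1<p<\infty$, the usual bases are *greedy*: if $G_Nf$ retains the $N$ terms of largest norm in the expansion of $f$, then
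$$\|f-G_Nf\|_p\le C\,\sigma_N(f)_p,$$
where $\sigma_N$ is the error of best $N$-term approximation.

Garrigós and Hernández [13] showed that the sequence space side of this theory does not depend on the dilation. Their Jackson and Bernstein inequalities for the spaces $\mathfrak f^s_{p,r}$ hold for every real matrix $M$ with $|\det M|>1$. To pass from sequences to functions, they assume that $M$ is *expansive* (all eigenvalues have modulus greater than $1$) and that a suitable biorthogonal wavelet system is given. This raises a basic question: for which matrices does such a system exist?

In $L^2$ there is hardly any restriction. Orthonormal wavelets exist for every expansive matrix [8], and indeed for almost every matrix [6]; see also [21]. We show that the answer in $L^p$, $p\neq2$, is quite different. Our systems have finitely many generators and form dual frames of $L^2$, and the dual system is again a wavelet system (Definition 2.1). The main results are the following.

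1. Wavelet frame expansions that converge unconditionally in $L^p$ exist if and only if $M$ is expansive (Theorem 3.1).
2. If $M$ is expansive and some power of $M$ is diagonalizable over $\mathbb R$, then a single orthonormal wavelet generates a greedy basis of every $L^p$, $1<p<\infty$ (Theorem 6.1).
3. If $M$ satisfies a generic arithmetic condition and has an eigenvalue whose argument is an irrational multiple of $\pi$, then no biorthogonal wavelet basis is unconditional in $L^p$ (Theorem 5.3).

Together these answer the question for almost every matrix: *a greedy biorthogonal wavelet basis of $L^p$ exists exactly when $M$ is expansive and has real spectrum* (Corollary 6.3). For example, there is none when $M$ is twice the rotation of the plane by one radian.

The third result needs the main new idea. The arithmetic condition forces the projection onto one scale to be the Fourier multiplier of a set $W$. If $W$ had a tangent, its rotated copies would contradict Fefferman's counterexample [11]. But $W$ is only known to be measurable, and its boundary could be fractal. We show that, among the limits of magnifications of a planar section of $W$, one of nearly minimal multiplier norm has a boundary that is locally a group. This produces an exactly flat piece of boundary (Theorem 4.3).

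Earlier work on wavelets in $L^p$ gives sufficient conditions for unconditionality. See [4, 18] for localized wavelets with matrix dilations, and [14, 22] for one-dimensional results that include Shannon-type wavelets. Greediness of such bases goes back to Temlyakov [20]. Non-existence of unconditional bases is known for systems of translates [12] and for Gabor systems [17]. On idempotent multipliers, the closest result is the theorem of Lebedev and Olevskiĭ [15] that they are, up to null sets, indicators of open sets. Remark 6.5 describes the null set of matrices for which our results leave the existence of bases undecided.

## 2. Unconditional Wavelet Expansions

Throughout, $1<p<\infty$, $b=|\det M|>1$, $B=M^t$, $D$ is the unit ball, and $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$. For the block $I=I_{j,k}=M^{-j}([0,1)^d+k)$, with $j\in\mathbb Z$ and $k\in\mathbb Z^d$, we write
$$\eta_I(x)=\eta_{j,k}(x)=b^{j/2}\eta(M^jx-k).$$

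**Definition 2.1.** A *wavelet pair* consists of two systems $\Psi=\{\psi^\ell_I\}$ and $\tilde\Psi=\{\tilde\psi^\ell_I\}$, with finitely many non-zero generators, which are dual frames of $L^2(\mathbb R^d)$. It is *biorthogonal* if the two systems are biorthogonal. It is *unconditional in $L^p$* if $\psi^\ell\in L^p$, $\tilde\psi^\ell\in L^{p'}$ and
$$\Big\|\sum_{(\ell,I)\in\Gamma}\pm\langle f,\tilde\psi^\ell_I\rangle\psi^\ell_I\Big\|_p\le C\|f\|_p \tag{2.1}$$
for all $f\in L^p$, all finite sets $\Gamma$ and all signs.

Condition (2.1) says that the expansions converge unconditionally in $L^p$. For a biorthogonal pair it says that $\Psi$ is an unconditional basis. It is unchanged when $(\Psi,p)$ and $(\tilde\Psi,p')$ are interchanged. From now on we omit the index $\ell$; with several generators one sums over it in each argument.

Bounded operators on $L^p$ extend to functions with values in a Hilbert space. Averaging (2.1) over the signs therefore gives, for such functions,
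$$\Big\|\Big(\sum_I\|\langle f,\tilde\psi_I\rangle\|^2|\psi_I|^2\Big)^{1/2}\Big\|_p+\Big\|\Big(\sum_j\|P_jf\|^2\Big)^{1/2}\Big\|_p\lesssim\|f\|_p, \tag{2.2}$$
where $P_jf=\sum_k\langle f,\tilde\psi_{j,k}\rangle\psi_{j,k}$.

Let $T_m$ be the Fourier multiplier with symbol $m$, and $\|m\|_{\mathcal M_p}$ its norm on $L^p$. When $M$ is expansive, put
$$f^*(x)=\sup_j|M^jD|^{-1}\int_{x+M^jD}|f|.$$
We use the anisotropic Fefferman–Stein and Littlewood–Paley inequalities (see [4, 5]):
$$\Big\|\Big(\sum_n (f_n^*)^2\Big)^{1/2}\Big\|_p\lesssim\Big\|\Big(\sum_n|f_n|^2\Big)^{1/2}\Big\|_p, \tag{2.3}$$
$$\Big\|\Big(\sum_j|T_{\vartheta(B^{-j}\cdot)}f|^2\Big)^{1/2}\Big\|_p\lesssim\|f\|_p,\qquad\vartheta\in C_c^\infty(\mathbb R^d\setminus\{0\}). \tag{2.4}$$
The relevant sequence space from [13] is $\mathfrak f^0_{p,2}$, with norm $\|(\sum_I|s_I|^2|I|^{-1}\chi_I)^{1/2}\|_p$.

**Proposition 2.2.** *Let $M$ be expansive. A wavelet pair is unconditional in $L^p$ if and only if*
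$$\|\{\langle f,\tilde\psi_I\rangle\}\|_{\mathfrak f^0_{p,2}}\lesssim\|f\|_p\quad\text{and}\quad\|\{\langle g,\psi_I\rangle\}\|_{\mathfrak f^0_{p',2}}\lesssim\|g\|_{p'}. \tag{2.5}$$
*In that case both inequalities are equivalences. If the pair is also biorthogonal, then $\Psi$ is a greedy basis of $L^p$.*

*Proof.* Since $|I|^{-1/2}\chi_I\lesssim(\psi_I)^*$, (2.5) follows from (2.2), (2.3) and symmetry. Conversely,
$$\sum_I|s_It_I|\le\|\mathbf s\|_{\mathfrak f^0_{p,2}}\|\mathbf t\|_{\mathfrak f^0_{p',2}}.$$
By duality, (2.5) thus gives (2.1) and the reverse inequalities. In the biorthogonal case the coefficient map is an isomorphism onto $\mathfrak f^0_{p,2}$, whose canonical basis is greedy by [13, Theorem 2.1 and Proposition 3.2]. ∎

**Corollary 2.3.** *Let $M$ be expansive, and let $\psi$ generate a Parseval frame, with $\hat\psi$ real and compactly supported. If the inequality in (2.4) holds for $\vartheta=\hat\psi$ and all $1<p<\infty$, then $(\Psi,\Psi)$ is unconditional in all these $L^p$.*

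*Proof.* Let $F_j=T_{\hat\psi(B^{-j}\cdot)}f$. Then $F_j=F_j*b^j\Phi(M^j\cdot)$ for a fixed Schwartz function $\Phi$. Hence, for $I=I_{j,k}$,
$$|I|^{-1/2}|\langle f,\psi_I\rangle|\chi_I=|F_j(M^{-j}k)|\chi_I\lesssim F_j^*.$$
Now apply (2.3) and Proposition 2.2. ∎

A family $\mathcal F$ of symbols is *R-bounded in $L^p$* if
$$\Big\|\Big(\sum_n|T_{m_n}f_n|^2\Big)^{1/2}\Big\|_p\le C\Big\|\Big(\sum_n|f_n|^2\Big)^{1/2}\Big\|_p\qquad\text{whenever } m_n\in\mathcal F .$$
The inequality persists, with the same constant, if we translate each symbol separately, compose all symbols with one invertible linear map, or pass to limits in $L^1_{\rm loc}$. Sums and products of two R-bounded families are R-bounded. For real symbols, R-boundedness in $L^p$ and in $L^{p'}$ are equivalent.

We also need two classical theorems.

* **Fefferman** [11]. If $p\ne2$, the indicators of all half-planes are not R-bounded in $L^p(\mathbb R^2)$.
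* **de Leeuw** [9]; see also [10, Appendix B]. If $u$ is continuous and $\Lambda:\mathbb Z^n\to\mathbb R^d$ is affine, then $u\circ\Lambda$ is a multiplier of $L^p(\mathbb T^n)$ with norm at most $\|u\|_{\mathcal M_p}$.

## 3. Non-expansive Dilations

**Theorem 3.1.** *Let $p\ne2$. There is a wavelet pair with dilation $M$ which is unconditional in $L^p$ if and only if $M$ is expansive.*

*Proof.* If $M$ is expansive, take a real $\hat\psi\in C_c^\infty((-\frac12,\frac12)^d\setminus\{0\})$ with $\sum_j\hat\psi(B^j\xi)^2=1$ for $\xi\neq0$. It generates a Parseval frame, and Corollary 2.3 applies. This direction is well known [5].

Suppose now that an unconditional pair exists and that $M$ is not expansive. By symmetry we may assume $p<2$. We shall construct functions whose square function is too spread out to satisfy (2.2).

**Step 1: test functions.** Fix a set $E$ of positive measure and diameter less than $1$ on which $|\psi|$ is bounded below. Let $\mathbb E$ denote the mean in $y\in\mathbb R^d$, that is, the limit of averages over large balls. Applying $\mathbb E$ to Bessel's inequality for $f(\cdot+y)$, with finitely many scales at a time, gives
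$$\sum_j|\hat{\tilde\psi}(B^{-j}\xi)|^2\lesssim1\quad\text{a.e.} \tag{3.1}$$

Our parameters are $R\ge1$, $n\in\mathbb N$, and a positive definite matrix $S$ with $\|S\|\le R$. Constants do not depend on them unless indicated. Put $v=1/\det S$. Choose a ball $\Omega$ centered at $0$ with $RD\subset B^i\Omega$ for $0\le i<n$, and let
$$w=\frac1n\sum_{i=0}^{n-1}\frac{\chi_{B^i\Omega}}{|B^i\Omega|}.$$
Fix a Schwartz function $\phi$ with $\|\phi\|_2=1$ and spectrum in $D$. Define a function with values in the Hilbert space $L^2(w(z)dz)$ by
$$g(x)=\big(e^{2\pi iz\cdot x}\phi(Sx)\big)_z .$$
Then $\|g\|_2^2=v$ and $\|g\|_p^p\sim v$.

Let $\hat G_j(\xi)=\hat g(\xi)\overline{\hat{\tilde\psi}(B^{-j}\xi)}$, let $H_j=\|G_j\|^2$, and define $e_j$ by $\int H_j=e_jv$. The function $\|\hat g\|^2/v$ is the convolution of $w$ with a probability density supported in $RD$. By Plancherel's theorem and (3.1),
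$$e_j\le e_j':=\frac1{n|\Omega|}\sum_{i=0}^{n-1}\int_{2\Omega}|\hat{\tilde\psi}(B^{i-j}\xi)|^2d\xi,\qquad e'_j\lesssim\frac1n,\qquad\sum_je_j'\lesssim1. \tag{3.2}$$
Note that $e_j'$ does not depend on $S$. The spectrum of $H_j$ lies in $2SD$, so for a fixed Schwartz function $\Phi$,
$$H_j=H_j*v^{-1}\Phi(S\cdot),\qquad\|H_j\|_\infty\lesssim e_j,\qquad\|H_j\|_2\lesssim e_jv^{1/2}. \tag{3.3}$$

Set
$$V_j(x,y)=\sum_kH_j(M^{-j}k+y)\,\chi_E(M^j(x-y)-k),\qquad V=\sum_jV_j.$$
Since $\langle g(\cdot+y),\tilde\psi_{j,k}\rangle=b^{-j/2}G_j(M^{-j}k+y)$, (3.3), the frame inequalities and (2.2) give, for every $y$,
$$V_j\lesssim e_j,\qquad\int V\,dx\sim v,\qquad\int V^{p/2}dx\lesssim v. \tag{3.4}$$
We draw two consequences. First, $\int V\le\|V\|_\infty^{1-p/2}\int V^{p/2}$ implies
$$\sum_je_j\ge c_0>0. \tag{3.5}$$
Second, $t\le a^{1-p/2}t^{p/2}+t^2/a$ for $t\ge0$ and $a>0$. Hence, whenever $0\le V'\le V$ and $\varepsilon>0$,
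$$\int V'dx\le\varepsilon v+C_\varepsilon\int V'^2dx. \tag{3.6}$$

**Step 2: no eigenvalue has modulus $1$.** Then $B$ has eigenvalues both inside and outside the unit circle. Take $R=1$, $S=\mathrm{Id}$ and $y=0$. Let $h_{j,\nu}$ be the supremum of $H_j$ on $\nu+[0,1]^d$, for $\nu\in\mathbb Z^d$. By (3.3), $\sum_\nu h_{j,\nu}\lesssim e_j$. Moreover,
$$V_j\le\sum_\nu h_{j,\nu}\chi_{A_{j,\nu}},\qquad A_{j,\nu}=\nu+[0,1]^d+M^{-j}E.$$

Let $B\zeta=\mu\zeta$, with $0\ne\zeta\in\mathbb C^d$ and $|\mu|<1$, and let $0\le j\le i$. On $A_{j,\nu}$ we have $|\zeta\cdot(x-\nu)|\lesssim|\mu|^{-j}$. On the other hand, $\zeta\cdot M^{-i}s=\mu^{-i}\zeta\cdot s$. Thus $A_{j,\nu}$ occupies a proportion $O(|\mu|^{i-j})$ of each set $M^{-i}(E+k)$. The function $V_i$ is constant on each of these sets and vanishes elsewhere, so
$$\int V_jV_i\lesssim\frac{|\mu|^{i-j}}n\int V_i.$$
For $i\le j\le0$ the same estimate holds with an eigenvalue $|\mu|>1$.

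Splitting $V$ into non-negative and negative scales, we obtain $\int V^2\lesssim1/n$. For large $n$ this contradicts (3.4) and (3.6).

**Step 3: some eigenvalue has modulus $1$.** Let $X$ be the space of vectors $\xi$ for which $\{B^j\xi\}_{j\in\mathbb Z}$ is bounded, and put $r=\dim X\ge1$. All integer powers of $B|_X$ are uniformly bounded, so $|\det B|_X|=1$. Consequently $Y=X^\perp$ is non-zero and $M$-invariant, and $|\det M|_Y|=b$.

Given $R$ and $n$, choose $J$ with $\sum_{|j|>J}e_j'\le c_0/2$, and then $\rho\ge\max_{|j|\le J}\|B^j\|$. Let $S$ be multiplication by $R$ on $X$ and by $1/\rho$ on $Y$. Then
$$v=R^{-r}\rho^{d-r},\qquad\|SM^{-j}\|\lesssim R\quad(|j|\le J). \tag{3.7}$$
From now on $|j|\le J$, and $V'=\sum_{|j|\le J}V_j$. Each map $y\mapsto V_j(\cdot,y)\in L^1\cap L^2$ is continuous and periodic, so all the means below exist. By (3.5),
$$\mathbb E\int V'dx=|E|\,v\sum_{|j|\le J}e_j\gtrsim v.$$
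Writing $\|F\|_*^2=\mathbb E\int|F|^2dx$, we deduce from (3.6) that
$$\|V'\|_*\gtrsim v^{1/2}. \tag{3.8}$$
Let $\bar V_j(x,y)$ be the mean of $V_j(x,y+u)$ over $u\in Y$, and let $\bar V=\sum_{|j|\le J}\bar V_j$. We show that both $\bar V$ and $V'-\bar V$ are small.

Fix $j$ and $y$. Let $\omega$ be the mean, over $u\in Y$, of the counting measures on $y+u+M^{-j}\mathbb Z^d$. It is $Y$-invariant, hence the product of a measure on $X$ and Lebesgue measure on $Y$. We have
$$\bar V_j(x,y)=\int H_j(t)\chi_E(M^j(x-t))\,d\omega(t).$$
On each translate of $Y$, the second factor is supported in a set of measure $O(b^{-j})$. The restriction of $H_j$ to that translate has spectrum in a ball of radius $2/\rho$, so its supremum is at most $C\rho^{r-d}$ times its integral. Therefore
$$\bar V_j(x,y)\lesssim\rho^{r-d}b^{-j}\int H_j\,d\omega\sim\rho^{r-d}\int\bar V_j(x',y)\,dx'.$$
Since $\int\bar V dx\lesssim v$ by (3.4), summation and (3.7) give $\bar V\lesssim R^{-r}$. Hence
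$$\|\bar V\|_*\lesssim R^{-r/2}v^{1/2}. \tag{3.9}$$

For the remainder we use the Fourier expansion
$$V_j(x,y)=\sum_{\alpha\in\mathbb Z^d}a_{j,\alpha}(x)e^{2\pi iB^j\alpha\cdot(x-y)},\qquad a_{j,\alpha}(x)=\int_EH_j(x-M^{-j}s)e^{-2\pi i\alpha\cdot s}ds.$$
The terms with $\alpha\in X$ make up $\bar V_j$. Let $H_j^\sharp(x)$ be the $C^1$ norm of $s\mapsto H_j(x-M^{-j}s)$ on a fixed ball containing $E$. By (3.3) and (3.7),
$$|a_{j,\alpha}|\le H_j^\sharp,\qquad\|H_j^\sharp\|_2\le C_R\,e_jv^{1/2}.$$
The unit ball of $C^1$ is precompact in $L^2(E)$. So for each $\eta>0$ there is $K\geq1$, depending only on $\eta$ and $E$, such that
$$\sum_{|\alpha|>K}|a_{j,\alpha}|^2\le\eta^2(H_j^\sharp)^2.$$
If $\alpha\notin X$, the frequencies $B^j\alpha$ are distinct, so the corresponding exponentials are orthogonal with respect to $\mathbb E$. Using (3.2), we get
$$\|V'-\bar V\|_*\le\eta\sum_j\|H_j^\sharp\|_2+\sum_{|\alpha|\le K}\Big(\sum_j\|H_j^\sharp\|_2^2\Big)^{1/2}\le C_R\big(\eta+K^dn^{-1/2}\big)v^{1/2}.$$
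Choose $R$ large, then $\eta$ small, and finally $n$ large. Together with (3.9), this contradicts (3.8). ∎

## 4. Idempotent Multipliers

In this section $p\ne2$. For a measurable set $E\subset\mathbb R^d$, let $\partial E$ be its *essential boundary*: the closed set of points with no neighborhood on which $\chi_E$ is a.e. constant.

The first lemma is an approximate form of the fact that contractive idempotent multipliers come from cosets. Its duality argument is familiar from the theory of contractive projections [1].

**Lemma 4.1.** *There is $\varepsilon=\varepsilon(p)\in(0,1)$ with the following property. If $u$ is continuous, $\|u\|_{\mathcal M_p}\le1$, and $\operatorname{Re}u(z_i)\ge1-\varepsilon$ for $i=0,1,2$, then*
$$\operatorname{Re}u(z_1+z_2-z_0)\ge\tfrac12 .$$

*Proof.* By de Leeuw's theorem,
$$(n_1,n_2)\mapsto u\big(z_0+n_1(z_1-z_0)+n_2(z_2-z_0)\big)$$
is a contractive multiplier of $L^p(\mathbb T^2)$. If the lemma failed, a pointwise limit of such sequences would be a contractive multiplier $\beta$ with
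$$\beta(0,0)=\beta(1,0)=\beta(0,1)=1,\qquad\operatorname{Re}\beta(1,1)\le\tfrac12.$$
Let $f=1+a(e^{is}+e^{it})$ with $a>0$ small, and let $h=|f|^{p-2}f$. Since $T_\beta f=f$,
$$\langle f,T_\beta^*h\rangle=\|f\|_p\|h\|_{p'},\qquad\|T_\beta^*h\|_{p'}\le\|h\|_{p'}.$$
The equality case of Hölder's inequality gives $T_\beta^*h=h$. But the Fourier coefficient of $h=f^{p/2}\bar f^{\,p/2-1}$ at $(1,1)$ is $\frac p2(\frac p2-1)a^2+O(a^4)$, which is non-zero. Hence $\beta(1,1)=1$, a contradiction. ∎

The second lemma is due to Lebedev and Olevskiĭ [15, 16]. We include a version of their argument.

**Lemma 4.2.** *If $\chi_E\in\mathcal M_p$, then $\partial E$ has empty interior.*

*Proof.* Suppose that $\partial E$ contains an open ball $U$, and fix $\epsilon_0,\dots,\epsilon_n\in\{0,1\}$. We claim that for each $0\le r\le n+1$ there is a progression $z+kh$, $0\le k\le n$, of Lebesgue points of $\chi_E$ in $U$, with $\chi_E(z+kh)=\epsilon_k$ for $k<r$.

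This is clear for $r=0$. Given such a progression for some $r\le n$, and a small $\rho>0$, choose a Lebesgue point $x$ within distance $\rho$ of $z+rh$ such that $\chi_E(x)=\epsilon_r$. As $\rho\to0$, all but a proportion $o(1)$ of the vectors $h'\in h+\rho D$ satisfy
$$\chi_E(x+(k-r)h')=\epsilon_k\qquad\text{for all }k<r.$$
Almost every such $h'$ gives the next progression, which proves the claim.

Applying de Leeuw's theorem to mollifications of $\chi_E$, we get
$$\Big\|\sum_{k=0}^n\epsilon_kc_ke^{ikt}\Big\|_p\le\|\chi_E\|_{\mathcal M_p}\Big\|\sum_{k=0}^nc_ke^{ikt}\Big\|_p .$$
So the trigonometric system is unconditional in $L^p(\mathbb T)$, which is false. ∎

**Theorem 4.3.** *Let $p\ne2$ and let $A$ be an expansive matrix. Let $\mathcal F\subset\mathcal M_p(\mathbb R^d)$ be a family of indicator functions, not all of them constant. Assume that $\mathcal F$ is compact in $L^1_{\rm loc}$ and that*
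$$m\in\mathcal F\ \Longrightarrow\ m(z+A^{-j}\cdot)\in\mathcal F\qquad(z\in\mathbb R^d,\ j\ge0).$$
*Then some member of $\mathcal F$ coincides a.e., near the origin, with the indicator of a half-space whose boundary passes through the origin.*

*Proof.* **Step 1: a nearly minimal member.** Put $[m]=\inf_{c\in\mathbb C}\|m-c\|_{\mathcal M_p}$. Let $\mathcal T$ be the convex hull of the functions $\hat f\,\overline{\hat g}$, where $f,g$ are Schwartz functions with $\|f\|_p\le1$ and $\|g\|_{p'}\le1$. Then $\|m\|_{\mathcal M_p}=\sup_{\sigma\in\mathcal T}\operatorname{Re}\int m\sigma$. The Hahn–Banach theorem, applied to the hyperplane $\int\sigma=0$ in the span of $\mathcal T$, gives
$$[m]=\sup\Big\{\operatorname{Re}\int m\sigma:\ \sigma\in\mathcal T,\ \int\sigma=0\Big\}. \tag{4.1}$$

Let $\kappa$ be the infimum of $[m]$ over the non-constant members of $\mathcal F$. The multiplier norm dominates the $L^\infty$ norm, so $\kappa\ge1/2$. With $\varepsilon$ as in Lemma 4.1, choose $\delta>0$ such that $(1-\delta)/(1+\delta)\ge1-\varepsilon$. Fix a non-constant $m=\chi_E\in\mathcal F$ with
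$$[m]\le(1+\delta)\kappa.$$

The family $\mathcal K=\{m'\in\mathcal F:\int_Dm'=|D|/2\}$ is compact and contains no constant. By (4.1) and compactness, there are finitely many $\sigma_1,\dots,\sigma_s\in\mathcal T$, each of integral zero, such that
$$\max_{1\le i\le s}\operatorname{Re}\int m'\sigma_i>(1-\delta)\kappa\qquad\text{for all }m'\in\mathcal K. \tag{4.2}$$

**Step 2: contractive multipliers that detect the boundary.** Define the continuous functions
$$u_{j,i}(z)=\frac1{[m]}\int m(z+A^{-j}\xi)\,\sigma_i(\xi)\,d\xi .$$
For each constant $c$, the symbol $m(z+A^{-j}\xi)-c$ on $\mathbb R^{2d}$ has multiplier norm $\|m-c\|_{\mathcal M_p}$, by a linear change of variables and Fubini's theorem. Testing it on tensor products and using $\int\sigma_i=0$, we obtain
$$\|u_{j,i}\|_{\mathcal M_p}\le1. \tag{4.3}$$
The condition $\int\sigma_i=0$ also gives
$$u_{j,i}\to0\quad\text{locally uniformly on }\mathbb R^d\setminus\partial E,\quad\text{as }j\to\infty. \tag{4.4}$$

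Let $Z_{j,i}=\{\operatorname{Re}u_{j,i}\ge1-\varepsilon\}$. The averages $|D|^{-1}\int_Dm(z+A^{-j}\xi)d\xi$ are continuous in $z$ and converge to $m$ in $L^1_{\rm loc}$. On any open ball meeting $\partial E$, they therefore take values on both sides of $1/2$ for all large $j$. At a point $z$ where the value is $1/2$, we have $m(z+A^{-j}\cdot)\in\mathcal K$. By (4.2), the ball meets $\bigcup_iZ_{j,i}$ for all large $j$.

Pass to a subsequence of scales along which, for each $i$, the functions $\min\{1,\operatorname{dist}(\cdot,Z_{j,i})\}$ converge locally uniformly. Let $\Gamma_i$ be the zero set of the limit. These sets are closed, and
$$\partial E\subset\Gamma_1\cup\dots\cup\Gamma_s .$$
Any three points of $\Gamma_i$ are simultaneously limits of points of $Z_{j,i}$. Hence (4.3), Lemma 4.1 and (4.4) give
$$\Gamma_i+\Gamma_i-\Gamma_i\subset\partial E. \tag{4.5}$$

**Step 3: the boundary is locally a group.** The non-empty set $\partial E$ is covered by finitely many closed sets $\Gamma_i$. One of them therefore contains $\Sigma=\partial E\cap U$, for some open ball $U$ centered at a point of $\partial E$. After translating $m$, we may assume that the center is $0$. By (4.5),
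$$x,y\in\Sigma,\quad x\pm y\in U\quad\Longrightarrow\quad x\pm y\in\Sigma .$$
In particular, all integer multiples of a point of $\Sigma$ that lie in $U$ belong to $\Sigma$.

Let $L$ be a linear subspace of maximal dimension with $L\cap U\subset\Sigma$. We claim that $\Sigma=L$ near $0$. Otherwise there are points $z_n\in\Sigma\setminus L$ tending to $0$. Subtracting their projections on $L$ and passing to a subsequence, we may assume that $z_n\perp L$ and $z_n/|z_n|\to e$. Taking integer multiples and limits gives $\mathbb Re\cap U\subset\Sigma$. Then $(L\oplus\mathbb Re)\cap U\subset\Sigma$, contrary to maximality.

By Lemma 4.2, $L\ne\mathbb R^d$. If $L$ had codimension at least $2$, its complement in a small ball would be connected, and $m$ would be a.e. constant near $0$. So $L$ is a hyperplane. Near $0$, the function $m$ is constant on each side of $L$, and the two values differ. ∎

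**Remark 4.4.** The theorem complements Fefferman's argument, which needs tangents. Suppose that the functions $\chi_E(z+2^{-j}\cdot)$, $j\geq 0$, form a precompact set in $L^1_{\rm loc}$ whose closure contains no indicator of a half-space. Then $\chi_E$, if non-constant, is not an $L^p$ multiplier for any $p\ne2$.

## 5. Dilations with an Irrational Rotation

We call $M$ *independent* if
$$B^j\mathbb Z^d\cap\mathbb Z^d=\{0\}\qquad\text{for all }j\ne0. \tag{5.1}$$
Chui and Shi [7] and Bownik [3] showed that this condition forces orthonormal wavelets to be of Shannon type. We need the following biorthogonal version.

**Proposition 5.1.** *If $M$ is independent and the wavelet pair is biorthogonal, then there is a set $W$ with $0<|W|<\infty$ such that $P_j$ is the multiplier with symbol $\chi_{B^jW}$ for every $j$.*

*Proof.* We work in $L^2$ and write $\tau_y$ for translation by $y$. The operator $P_j$ commutes with translations by $M^{-j}\mathbb Z^d$, and $P_jP_0=P_0P_j=0$ for $j\ne0$. Hence
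$$P_j\tau_yP_0=P_0\tau_yP_j=0\qquad\text{for }y\in\mathbb Z^d+M^{-j}\mathbb Z^d.$$
This group is dense, because its annihilator is trivial by (5.1). So the identities hold for all $y$. Summing over $j\ne0$ gives
$$\tau_yP_0=P_0\tau_yP_0=P_0\tau_y.$$
Thus the non-zero projection $P_0$ is a multiplier, and its symbol is an indicator $\chi_W$. Averaging $\tau_{-y}P_0\tau_y$ over $y\in[0,1]^d$ identifies the symbol as $\hat\psi\,\overline{\hat{\tilde\psi}}$, which is integrable. The formula for $P_j$ follows by dilation. ∎

The next proposition supplies the compactness required in Theorem 4.3.

**Proposition 5.2.** *If $p\ne2$, a family $\mathcal F$ of indicator functions which is R-bounded in $L^p$ is precompact in $L^1_{\rm loc}$.*

*Proof.* We may assume $p<2$. Fix $g$ with $\hat g\in C_c^\infty$. We claim that
$$\sup_{m\in\mathcal F}\int_{|x|>t}|T_mg|^2\to0\qquad(t\to\infty).$$
Otherwise there are $m_i\in\mathcal F$ and disjoint annuli $A_i$ with $\int_{A_i}|T_{m_i}g|^2\gtrsim1$. Since $|T_{m_i}g|\le\|\hat g\|_1$, we also have $\int_{A_i}|T_{m_i}g|^p\gtrsim1$. Then
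$$n\lesssim\Big\|\Big(\sum_{i=1}^n|T_{m_i}g|^2\Big)^{1/2}\Big\|_p^p\lesssim n^{p/2}$$
for every $n$, which is impossible.

By Plancherel's theorem and the Kolmogorov–Riesz criterion, $\{m\hat g:m\in\mathcal F\}$ is precompact in $L^2$. Since $\hat g$ is arbitrary, the result follows. ∎

**Theorem 5.3.** *Let $p\ne2$. Suppose that $M$ is independent and has an eigenvalue $\lambda e^{i\theta}$, with $\lambda>0$ and $\theta/\pi$ irrational. Then no biorthogonal wavelet pair with dilation $M$ is unconditional in $L^p$.*

*Proof.* Suppose that there is one. By Theorem 3.1, $\lambda>1$. By Proposition 5.1, and (2.2) for $\ell^2$-valued functions, the family $\{\chi_W(B^{-j}\cdot)\}_{j\in\mathbb Z}$ is R-bounded.

We first reduce to two dimensions. There is a $B$-invariant plane $\Pi$ on which, in suitable coordinates, $B$ is $\lambda$ times the rotation by $\theta$. Write $\xi=\xi'+\xi''$, with $\xi'\in\Pi$ and $\xi''$ in a fixed complement. For $\eta\in\mathbb R^d$ and $t>0$, the symbols
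$$\chi_W\big(\eta+B^{-j}(\xi'+t\xi'')\big),\qquad j\in\mathbb Z,$$
are R-bounded with a constant independent of $\eta$ and $t$. As $t\to0$, each of them converges to $\chi_W(\eta+B^{-j}\xi')$ in $L^1_{\rm loc}(d\eta\,d\xi)$. Along a suitable sequence, convergence holds in $L^1_{\rm loc}(d\xi)$ for almost every $\eta$ and all $j$.

By Fubini's theorem we can choose such an $\eta$ for which
$$E=\{\xi'\in\Pi:\eta+\xi'\in W\}$$
has positive and finite area. Testing on tensor products shows that $\{\chi_E(B^{-j}\cdot)\}_j$ is R-bounded in $L^p(\mathbb R^2)$.

Let $\mathcal F$ be the closure in $L^1_{\rm loc}(\Pi)$ of
$$\{\chi_E(z+B^{-j}\cdot):z\in\Pi,\ j\in\mathbb Z\}.$$
It is R-bounded, consists of indicators, and is compact by Proposition 5.2. Theorem 4.3, with $A=B|_\Pi$, gives $m\in\mathcal F$ which equals, near $0$, the indicator of a half-plane with $0$ on its boundary.

The angles $j\theta$, $j\ge0$, are dense modulo $2\pi$. So the indicator of every half-plane with $0$ on its boundary is a limit of functions $m(B^{-j}\cdot)$. By translation invariance, $\mathcal F$ contains the indicators of all half-planes. This contradicts Fefferman's theorem. ∎

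## 6. Greedy Wavelet Bases and Applications

**6.1. A construction.** We use the Schröder–Bernstein method for wavelet sets [8, 19], arranged so that all faces lie in finitely many directions which $B$ permutes.

**Theorem 6.1.** *Let $M$ be expansive, and suppose that $M^n$ is diagonalizable over $\mathbb R$ for some $n\ge1$. Then there is a single function $\psi$ such that $\{\psi_I\}$ is an orthonormal basis of $L^2$ and a greedy basis of $L^p$ for every $1<p<\infty$.*

*Proof.* Let $u_1,\dots,u_d$ be a basis of eigenvectors of $M^n$. The vectors $M^iu_l$, $i\in\mathbb Z$, lie on finitely many lines. Call a bounded set *elementary* if it is a finite Boolean combination of half-spaces with normals on these lines. This class is preserved by translations and by $B^{\pm1}$.

The indicators of all these half-spaces are R-bounded, by the $\ell^2$-valued inequality for the Hilbert transform in each of the finitely many directions. Taking sums and products, we see that
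$$\{\chi_{B^jF}\}_{j\in\mathbb Z}\ \text{ is R-bounded for each elementary set }F. \tag{6.1}$$

Let $K_0$ be a small elementary parallelepiped centered at $0$. Let $K_1,\dots,K_s$ be translates of it that cover $[0,1]^d$. Then
$$Q=\bigcup_{i=0}^s\Big(K_i\setminus\bigcup_{l<i}(K_l+\mathbb Z^d)\Big)$$
is an elementary neighborhood of $0$ whose integer translates partition $\mathbb R^d$.

The union $K=\bigcup_{j\ge0}B^{-j}K_0$ reduces to a finite one. For large $j_0$, the set $A=B^{-j_0}(K\setminus B^{-1}K)$ is elementary and contained in $Q$, and its dilates $B^jA$ partition $\mathbb R^d\setminus\{0\}$. Since $A$ has interior points, there are $\nu\ge1$ and $k\in\mathbb Z^d$ such that
$$\varphi(\xi)=B^{-\nu}(\xi+k)$$
maps $\overline Q$ into the interior of $A$. Define
$$C=\bigcup_{i\ge0}\varphi^i(Q\setminus A),\qquad W=(C+k)\cup(Q\setminus C).$$
Both unions are disjoint. The set $W$ is congruent to $Q$ modulo $\mathbb Z^d$. Also
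$$C+k=B^\nu\varphi(C),\qquad Q\setminus C=A\setminus\varphi(C),$$
so the sets $B^jW$ partition $\mathbb R^d\setminus\{0\}$. Hence $\hat\psi=\chi_W$ defines an orthonormal wavelet.

The fixed point $\xi_*$ of $\varphi$ lies in the interior of $A$. So the elementary set $F=(Q\setminus A)-\xi_*$ stays away from $0$, and
$$C=\xi_*+\bigcup_{i\ge0}B^{-\nu i}F. \tag{6.2}$$
Take a real $\vartheta\in C_c^\infty(\mathbb R^d\setminus\{0\})$ equal to $1$ on $F\cup W$, and put $\Delta_j=T_{\vartheta(B^{-j}\cdot)}$. For any sets $J_l\subset\mathbb Z$ and finitely many functions $f_l,g_l$,
$$\sum_l\sum_{j\in J_l}\big|\langle T_{\chi_{B^jF}}f_l,g_l\rangle\big|\le\Big\|\Big(\sum_{l,j}|T_{\chi_{B^jF}}\Delta_jf_l|^2\Big)^{1/2}\Big\|_p\Big\|\Big(\sum_{l,j}|\Delta_jg_l|^2\Big)^{1/2}\Big\|_{p'}.$$
By (6.1) and the $\ell^2$-valued form of (2.4), the symbols $\sum_{j\in J}\chi_{B^jF}$, $J\subset\mathbb Z$, are therefore R-bounded. By (6.2) and (6.1), so are $\{\chi_{B^jC}\}_j$ and $\{\chi_{B^jW}\}_j$. Consequently,
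$$\Big\|\Big(\sum_j|T_{\chi_{B^jW}}f|^2\Big)^{1/2}\Big\|_p\lesssim\Big\|\Big(\sum_j|\Delta_jf|^2\Big)^{1/2}\Big\|_p\lesssim\|f\|_p .$$
Corollary 2.3 and Proposition 2.2 complete the proof. ∎

**6.2. Classification and $N$-term approximation.** We can now combine the preceding results.

**Theorem 6.2.** *Let $1<p<\infty$, $p\ne2$. Let $M$ be independent and diagonalizable over $\mathbb C$, with $|\det M|>1$. The following are equivalent.*

*(i) Some biorthogonal wavelet pair with dilation $M$ is unconditional in $L^p$.*

*(ii) Some orthonormal wavelet with dilation $M$ generates a greedy basis of $L^q$ for all $1<q<\infty$.*

*(iii) For some $n\ge1$, all eigenvalues of $M^n$ are real and greater than $1$.*

*Proof.* Theorems 3.1 and 5.3 show that (i) implies (iii). Theorem 6.1 shows that (iii) implies (ii). Greedy bases are unconditional, so (ii) implies (i). ∎

**Corollary 6.3.** *For almost every $M$ with $|\det M|>1$, and all $p\in(1,\infty)\setminus\{2\}$, conditions (i) and (ii) hold if and only if all eigenvalues of $M$ are real and of modulus greater than $1$.*

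*Proof.* Each equation $B^jk=k'$, with $j\ne0$ and $k,k'\in\mathbb Z^d\setminus\{0\}$, defines a null set of matrices. So does the vanishing of the discriminant of $M^n$, for each $n\geq1$. Outside these countably many sets, $M$ is independent and all its positive powers have simple eigenvalues. In particular $M$ is diagonalizable, and no non-real eigenvalue has a real positive power. Now apply Theorem 6.2. ∎

Whenever (i) holds, for any $M$, Theorem 3.1 and Proposition 2.2 identify the coefficient space as $\mathfrak f^0_{p,2}$. By [13, Theorem 6.1], the $N$-term approximation spaces are then
$$A^\gamma_q(L^p)=\Big\{f\in L^p:\ \big\{\|\langle f,\tilde\psi_I\rangle\psi_I\|_p\big\}\in\ell_{\tau,q}\Big\},\qquad\frac1\tau=\gamma+\frac1p,$$
for $\gamma>0$ and $0<q\le\infty$. Thus Corollary 6.3 determines, up to a null set, the dilations to which the $L^p$ theory of [13] applies.

**Remark 6.4.** The arithmetic hypothesis in Theorem 5.3 cannot be dropped. Every expansive integer matrix has regular orthonormal wavelet bases [2], and these are unconditional in $L^p$ [4, 18]. By Theorem 3.1, an *integer* matrix therefore satisfies (i) exactly when it is expansive. For instance,
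$$\begin{pmatrix}2&-1\\1&2\end{pmatrix}\qquad\text{and}\qquad2\begin{pmatrix}\cos1&-\sin1\\ \sin1&\cos1\end{pmatrix}$$
are both expansive similarities whose angles are irrational multiples of $\pi$. The first satisfies (i). The second is independent, because $e^{i}$ is transcendental, and so it does not.

**Remark 6.5.** Our results do not decide (i) for the non-integer expansive matrices covered by neither Theorem 5.3 nor Theorem 6.1. These form a null set. It includes the independent matrices that have real spectrum and a non-trivial Jordan block.

## References

[1] T. Andô, *Contractive projections in $L_p$ spaces*, Pacific J. Math. **17** (1966), 391–405.

[2] M. Bownik, *The construction of r-regular wavelets for arbitrary dilations*, J. Fourier Anal. Appl. **7** (2001), 489–506.

[3] M. Bownik, *Combined MSF multiwavelets*, J. Fourier Anal. Appl. **8** (2002), 201–210.

[4] M. Bownik, *Anisotropic Hardy spaces and wavelets*, Mem. Amer. Math. Soc. **164** (2003), no. 781.

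[5] M. Bownik and K.-P. Ho, *Atomic and molecular decompositions of anisotropic Triebel–Lizorkin spaces*, Trans. Amer. Math. Soc. **358** (2006), 1469–1510.

[6] M. Bownik and J. Lemvig, *Wavelets for non-expanding dilations and the lattice counting estimate*, Int. Math. Res. Not. (2017), 7264–7291.

[7] C. K. Chui and X. Shi, *Orthonormal wavelets and tight frames with arbitrary real dilations*, Appl. Comput. Harmon. Anal. **9** (2000), 243–264.

[8] X. Dai, D. R. Larson and D. M. Speegle, *Wavelet sets in $\mathbb R^n$*, J. Fourier Anal. Appl. **3** (1997), 451–456.

[9] K. de Leeuw, *On $L_p$ multipliers*, Ann. of Math. **81** (1965), 364–379.

[10] R. E. Edwards and G. I. Gaudry, *Littlewood–Paley and Multiplier Theory*, Springer, 1977.

[11] C. Fefferman, *The multiplier problem for the ball*, Ann. of Math. **94** (1971), 330–336.

[12] D. Freeman, E. Odell, Th. Schlumprecht and A. Zsák, *Unconditional structures of translates for $L_p(\mathbb R^d)$*, Israel J. Math. **203** (2014), 189–209.

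[13] G. Garrigós and E. Hernández, *Sharp Jackson and Bernstein inequalities for N-term approximation in sequence spaces with applications*, Indiana Univ. Math. J. **53** (2004), 1739–1762.

[14] G. Gripenberg, *Wavelet bases in $L^p(\mathbb R)$*, Studia Math. **106** (1993), 175–187.

[15] V. Lebedev and A. Olevskiĭ, *Idempotents of Fourier multiplier algebra*, Geom. Funct. Anal. **4** (1994), 539–544.

[16] V. Lebedev and A. Olevskiĭ, *$L^p$-Fourier multipliers with bounded powers*, Izv. Math. **70** (2006), 549–585.

[17] N. Lev and A. Tselishchev, *Gabor unconditional bases and frames in $L^p(\mathbb R)$*, arXiv:2605.17970.

[18] W. Pompe, *Unconditional biorthogonal wavelet bases in $L^p(\mathbb R^d)$*, Colloq. Math. **92** (2002), 19–34.

[19] P. M. Soardi and D. Weiland, *Single wavelets in n-dimensions*, J. Fourier Anal. Appl. **4** (1998), 299–315.

[20] V. N. Temlyakov, *The best m-term approximation and greedy algorithms*, Adv. Comput. Math. **8** (1998), 249–265.

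[21] J. T. van Velthoven and F. Voigtlaender, *Wavelet orthonormal bases for nonexpansive dilations*, arXiv:2609.08746.

[22] P. Wojtaszczyk, *Wavelets as unconditional bases in $L_p(\mathbb R)$*, J. Fourier Anal. Appl. **5** (1999), 73–85.

**Key words and phrases:** greedy basis, unconditional basis, dilation matrix, wavelet set, idempotent Fourier multiplier, Kakeya set.

**2020 Mathematics Subject Classification:** 42C40, 42B15, 41A46, 46B15.
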